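# The String-OT Complexity of Two-Party Secure Sampling for Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In secure sampling, two parties obtain additive shares of a noise value about which neither learns anything. We determine how many 1-out-of-2 string oblivious transfers (OTs) one sample costs in expectation, for semi-honest parties with information-theoretic security. Fix ε ≤ 1 and the sensitivity, and assume that the noise does not wrap around the modulus. Then the cost of noise for (ε, δ)-differential privacy is Θ(log log log(1/δ)). To our knowledge, earlier protocols need Ω(log(1/δ)) OTs for a single sample.

Our protocol hides the noise perfectly, has no more L¹ error than the discrete Laplace mechanism, and has communication nearly linear in log(1/δ) and the share length. The lower bound covers every private noise distribution and strings of any length. For discrete Gaussian noise of fixed scale σ ≥ 1 and statistical error δ, the cost is Θ(log log(1/δ)).

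## Keywords

multiparty computation, differential privacy, secure sampling, oblivious transfer, lower bounds

## 1 Introduction

Two organizations can compute a joint statistic without exchanging their records, but the result may still expose an individual. Differential privacy (DP) prevents this by adding noise. Both organizations see the noisy result, so the noise should be hidden from both. Generating such noise is called secure sampling.

**Prior Works.** Kii, Ichikawa and Miura [13] draw entries of a table by OT and add them. They observe that a single table needs 1/δ entries, because the noise has outcomes of probability at most δ. Summing several lookups shrinks the table but, in their construction, raises the error. Circuit-based samplers avoid the extra error and instead process about log(1/δ) secret bits to produce the rare outcomes.

**Our Aim.** We ask for the least number of OTs over all tables, all transformations and all protocols, and whether that number can be attained without losing accuracy.

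**Our Approach.** We separate the probability of an entry from its multiplicity in the table. The parties select a hidden entry and look up a random string whose length depends on it. They keep the entry only if the string is zero. A string of k bits thus lowers a weight by 2⁻ᵏ at a cost in OTs that does not depend on k.

**Our Contribution.** The following bounds concern one sample and semi-honest parties with information-theoretic security. The parameters ε ≤ 1, Δ and σ ≥ 1 are fixed, δ tends to 0, and the modulus is large enough to contain the noise.

| Task | Expected string OTs | Theorem |
|---|---|---|
| Any (ε, δ)-private noise, perfect hiding, one party is always the sender | ≥ log(1/δ) | 5.1 |
| (ε, δ)-private noise with discrete Laplace error, perfect hiding | O(log log log(1/δ)) | 7.1 |
| Any (ε, δ)-private noise, statistical error δ | Ω(log log log(1/δ)) | 8.1 |
| Discrete Gaussian noise, statistical error δ | Θ(log log(1/δ)) | 6.5, 8.2 |

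The barrier seen in [13] therefore holds for all perfect samplers that use OT in one direction. Using both directions lowers the cost doubly exponentially, and up to a constant factor no private noise is cheaper than discrete Laplace noise.

The optimal protocol has a large constant. We also give a simple instance for (1, 2⁻⁴⁰)-DP with sensitivity 1. It uses fewer than 30 OTs in expectation and has L¹ error below 0.878, against 1.423 in [13].

**Structure of This Paper.** Sections 2–4 give the background and the model. Section 5 proves the one-direction barrier. Section 6 develops our filters, and Section 7 builds the main protocol from them. Section 8 contains the lower bounds, and Section 9 the concrete instance.

## 2 Related Works

**Circuit-based sampling.** Dwork et al. [6] assemble geometric noise from independent biased bits. At precision 2⁻λ, the standard circuit for one bit has O(λ) gates. Champion, shelat and Ullman [4] reduce this to O(log λ) per bit, amortized over a large batch. Wei et al. [17] obtain Gaussian noise by rejection, and Fu and Wang [8] benchmark and optimize these methods. Our Lemma 6.4 produces a single biased bit with O(log log λ) expected string OTs.

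**Table-based sampling.** Besides [13], Franzese et al. [7] and Meisingseth, Rechberger and Schmid [14] give lookup-based samplers for general distributions. We know of no earlier sampler that uses o(log(1/δ)) OTs for one sample in our model.

**Distributed sampling.** Each party can add its own noise, which needs no OT. Each then knows part of the total, so this is not secure sampling and our lower bounds do not apply.

**OT complexity.** The closest result is by Goyal, Narayanan and Prabhakaran [10]. They prove that a perfectly secure shared coin of bias p costs Θ(log(1/p)) bit OTs. This is consistent with our protocols, whose strings are long. Our gain does not come from packing bit OTs into strings: two string OTs in opposite directions yield only a bounded number of bit OTs [15].

**Borrowed ideas.** We use the standard two-OT multiplexer, as in [16], and the greedy expansion into unit fractions. Conditioning on a public test to make disagreement rare is used for channel amplification in [11]. Our partition in Section 7 is a well-separated pair decomposition [2]. The counting of scales in Section 8 is in the spirit of lower bounds for biclique covers [5, 12].

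## 3 Preliminary

We write log for the base-2 logarithm, and "distance" means total variation distance.

**Definition 3.1.** A distribution D on ℤ is *(ε, δ)-private for sensitivity Δ* if Z ∼ D satisfies

$$\Pr[Z+s\in S]\le e^{\varepsilon}\Pr[Z\in S]+\delta$$

for all S ⊆ ℤ and all integers |s| ≤ Δ.

Adding such noise to an integer query of sensitivity Δ gives (ε, δ)-DP.

The distribution Geom(p) has mass proportional to pᶻ on z ≥ 0, and Geom_N(p) is the same distribution conditioned on z < N. The difference of two independent Geom(p) variables has the discrete Laplace distribution DLap(p), with mass proportional to $p^{|z|}$.

For $p=e^{-\varepsilon/\Delta}$, DLap(p) is (ε, 0)-private, and for Δ = 1 it is the optimal such noise [9]. A distribution at distance γ from it is $(\varepsilon,(1+e^\varepsilon)\gamma)$-private.

The discrete Gaussian of scale σ has mass proportional to $e^{-z^2/2\sigma^2}$. It satisfies $\Pr[|Z|\ge s]\le 2e^{-s^2/2\sigma^2}$ for s ≥ 0 [3].

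## 4 Problem Description

Alice and Bob are semi-honest. Each can sample privately from discrete distributions, including coins with real probabilities. They exchange messages and call an ideal OT in either direction. In a call, the sender supplies two strings and the receiver obtains the one selected by a private choice bit.

The public transcript determines the next action, the direction and string length of each call, and when to stop. The protocol stops with probability 1. Let t be the number of OT calls. Our lower bounds also allow 1-out-of-L calls, each adding log L to t. Communication counts both the messages and the strings supplied to OT.

The parties output X, Y ∈ ℤ_ℓ. The noise Z is the representative of X + Y in (−ℓ/2, ℓ/2]. The views V_A and V_B consist of a party's random choices and everything it receives.

**Definition 4.1.** A protocol is a *δ-sampler for D* if, for both V = V_A and V = V_B, the law of (V, Z) is within distance δ of the product of the law of V and D. A 0-sampler is called *perfect*.

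A perfect sampler can replace the lookup loop in Protocol 3 of [13]. Conversely, a secure protocol for releasing y = x_A + x_B + Z mod ℓ gives a sampler: run it on uniform inputs and output y − x_A and −x_B.

Let W consist of the public transcript, all OT choices, and all strings delivered by OT.

**Lemma 4.2.** There are functions f_A and f_B such that

$$\Pr[V_A=a,\ V_B=b,\ W=w]=f_A(a,w)\,f_B(b,w).$$

For fixed a, all nonzero values of f_A(a, ·) are equal. In particular, the views are independent given W. Given either view, W has at most 2ᵗ possible values.

*Proof.* Let f_A(a, w) be the probability of Alice's random choices in a if a is consistent with w, and 0 otherwise. Define f_B in the same way. Two views that are each consistent with w form an execution, which gives the formula. Finally, one view together with the other party's OT choices determines W. □

## 5 The Limit of One-Directional Table-Lookup

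In [13], Alice is always the sender. This alone forces a logarithmic cost, even with interaction, rejection and biased local coins.

**Theorem 5.1.** Let D be supported in (−ℓ/4, ℓ/4). Consider a perfect sampler for D in which Alice is the sender of every OT. In every execution, each atom of D has mass at least 2⁻ᵗ. If D is (ε, δ)-private, then t ≥ log(1/δ).

*Proof.* Bob knows W. By Lemma 4.2, the law of X given V_B depends only on W. By perfect security, this law is D shifted by −Y. The support condition excludes any nontrivial shift symmetry of D modulo ℓ. Hence Y is a function of W.

Put $g(w)=\sum_b f_B(b,w)$. Given V_A, the possible values of W have probabilities proportional to g. Fix a transcript, and let w* maximize g among the finitely many values of W that occur with it.

Let z be an atom of D. Given W = w*, the noise has law D. So some view a of Alice occurs with w* and gives Z = z. Then

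$$D(z)=\Pr[Z=z\mid V_A=a]\ge\Pr[W=w^*\mid V_A=a]\ge 2^{-t}.$$

For private D, the largest point of the support has mass at most δ. □

## 6 Our Filters for Small Tables

### 6.1 Lookup in Both Directions

Suppose the parties hold XOR shares of a b-bit index j. Suppose also that they hold tables T_A and T_B with 2ᵇ entries in a finite abelian group G.

**Lemma 6.1.** They can compute additive shares of T_A[j] + T_B[j] with 2b OTs and O(2ᵇ log |G|) bits. Each party sees only independent uniform group elements.

*Proof.* For b = 1, Alice picks a uniform mask r_A and offers the pair

$$(T_A[j_A]-r_A,\quad T_A[j_A\oplus1]-r_A).$$

Bob chooses with j_B and receives T_A[j] − r_A. They repeat this with the roles exchanged. Each outputs its own mask plus the value it received.

For larger b, regard each half of a table as a single group element and apply this step to one index bit. This halves the tables, and we continue with the next bit. Every received string carries a fresh mask. □

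To *open* a result to one party, the other sends its share.

A party's *data* consists of its random choices other than these masks, together with the values opened or announced to it. In our protocols, the data and the noise do not depend on the masks. By Lemma 6.1, a party's view can be simulated from its data, even given the data of both parties. It therefore suffices to show that the noise is independent of each party's data.

### 6.2 Filters

A *state* is a pair (a, b), where a is determined by Alice's data and b by Bob's. A protocol *prepares* a distribution μ if:

- the state has law μ;
- given the state, the law of Alice's data depends only on a, and the law of Bob's data depends only on b.

A *shared* value is a state of uniformly random XOR shares of that value.

A *filter* is a subprotocol that takes a state, uses fresh randomness, and publicly passes with some probability f(a, b). Conditioned on passing, the law of Alice's new data must depend only on a, and that of Bob's only on b. A filter may reveal anything when it fails.

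**Lemma 6.2.** Independent filters on the same state form a filter whose pass probability is the product of theirs. If the parties repeatedly prepare μ and apply a filter f until it passes, they prepare the distribution proportional to μf. The expected number of trials is 1/𝔼_μ f.

*Proof.* Given the state, the filters are independent of one another and of the earlier data. Conditioning on passing therefore reweights the state by the product of the pass probabilities. It leaves the conditional law of the earlier data unchanged. The failed trials are independent of the successful one. □

**Lemma 6.3.** Let the state contain shares of an index j. The following are filters, as are their versions with the roles exchanged.

1. *Local filter.* Alice announces a coin whose probability is determined by a.
2. *Flag filter.* Alice knows a bit F_v for each index value v. The parties look up and open F_j, and pass if it is 1.
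3. *Subgroup filter.* From its part of the state, each party computes a subgroup of G for each v. At the true index j, their two subgroups are the same group G_j. Alice computes from a a nonempty set S ⊆ G_j. Each party fills a table with independent uniform elements of its subgroups. They look up the sum at j and open it to Alice, who announces whether it lies in S.

The subgroup filter passes with probability |S|/|G_j|.

*Proof.* The first two cases are immediate. In the third, fix the state. The opened value is uniform on G_j even given Alice's table, and also given Bob's table. So passing changes the law of neither table. On passing, Alice sees an independent uniform element of S. □

### 6.3 Biased Coins

Take a uniform shared bit h, and apply the subgroup filter with G₀ = {0}, G₁ = G and S = {0}. The result is a shared bit with *odds* Pr[h = 1]/Pr[h = 0] = 1/|G|. It costs fewer than four OTs in expectation, however large G is.

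For M a power of two, the binary digits of Geom_M(1/2) are independent, and digit i has odds $2^{-2^i}$. So a shared sample of Geom_M(1/2) costs O(log M) OTs and O(M) bits in expectation.

**Lemma 6.4.** Let θ ∈ (0, 1] and λ ≥ 4. For some $\hat\theta\in[\theta-2^{-\lambda},\theta]$, a shared bit with odds exactly $\hat\theta$ can be prepared with O(log log λ) OTs and O(λ log λ) bits in expectation.

*Proof.* Put u₀ = θ/4. While $u_g>2^{-\lambda-2}$, define

$$q_g=\lceil 1/u_g\rceil,\qquad u_{g+1}=2(u_g-1/q_g).$$

Then $0\le 2u_{g+1}\le(2u_g)^2$ and 2u₀ ≤ 1/2. So the process stops at some K = O(log λ), and $\sum_{g<K}\log q_g=O(\lambda)$. Telescoping gives

$$\hat\theta:=4\sum_{g<K}2^{-g}/q_g=\theta-4\cdot2^{-K}u_K\in[\theta-2^{-\lambda},\theta].$$

Let M be the least power of two above K. Prepare a uniform shared bit h and a shared g ∼ Geom_M(1/2). With a flag filter, keep only the index (h, g) = (0, 0) and the indices (1, g) with g < K.

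Next apply the subgroup filter in $\mathbb Z_4\times\prod_g\mathbb Z_{q_g}$ with S = {0}. Use the factor ℤ₄ at (0, 0) and the factor $\mathbb Z_{q_g}$ at (1, g). After passing, h has odds $\hat\theta$. Each party's share of g is uniform and independent of both shares of h, so it can be dropped from the state.

A trial passes with probability at least 1/16. Its tables have O(log λ) entries of O(λ) bits. □

### 6.4 Arbitrary Distributions

**Theorem 6.5.** Let D have n atoms, all in (−ℓ/2, ℓ/2], and let λ ≥ 2 be an integer. Some distribution within 2⁻λ of D has a perfect sampler using O(log n + log λ) OTs and O(n(λ + log ℓ)) bits in expectation.

*Proof.* Enter each atom z in a table ⌈nD(z)⌉ times, giving each copy the weight nD(z)/⌈nD(z)⌉. There are at most 2n entries, and their weights w_v sum to n. Pad with entries of weight zero to a power-of-two length below 4n. Write $w_v=\sum_{g\ge0}w_{v,g}2^{-g-1}$ with binary digits $w_{v,g}$.

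Let M be the least power of two above λ. Prepare a uniform shared index j and a shared g ∼ Geom_M(1/2), and filter with the flag $w_{j,g}$. This gives j a law proportional to the weights truncated to M digits. Truncation removes at most a fraction $2^{1-M}\le2^{-\lambda}$ of the total weight, which bounds the distance. A trial passes with probability at least 1/8.

By Lemma 6.2, j is independent of each party's data. A last lookup gives shares of the atom at j. □

Truncating the discrete Gaussian to $O(\sigma\sqrt{\log(1/\delta)})$ atoms gives, for σ ≥ 1, a δ-sampler with O(log σ + log log(1/δ)) expected OTs.

## 7 Our Secure Sampling Protocol

**Theorem 7.1.** Let 0 < ε ≤ 1, 0 < δ < 1 and Δ ∈ ℤ_{≥1}. Put λ = ⌈log(1/δ)⌉ + 8, and let ℓ ≥ 6λΔ/ε. There is a perfect sampler for a distribution D such that:

1. D is supported in (−ℓ/4, ℓ/4) and is (ε, δ)-private for sensitivity Δ;
2. D is within distance δ of $\mathrm{DLap}(e^{-\varepsilon/\Delta})$ and has no larger L¹ error;
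3. the sampler uses O(log log(λΔ/ε)) OTs and O((λ + log ℓ) log(λΔ/ε)) bits in expectation.

### 7.1 Overview of Our Method

It suffices to sample truncated geometric noise on {0, …, N − 1}. Alice will hold x and Bob will hold y, with Z = (y − x) mod N.

We partition the pairs (x, y) into rectangles that fall into O(log N) families. The shared index names only the family, so it has O(log log N) bits. On each rectangle the geometric weight is a function of x times a function of y, and filters supply these two factors.

### 7.2 Decomposition into Rectangles

Let N = 2ᵐ with m ≥ 2. At level i, block number I is the interval [I2ⁱ, (I + 1)2ⁱ). Block numbers are taken modulo 2^{m−i}. A *piece* is a pair (I, J) of blocks at the same level, of one of four types.

| Type | Levels | J |
|---|---|---|
| 0 | 0 | I |
| 1 | 0 | I + 1 |
| 2 | 0, …, m − 2 | I + 2 |
| 3 | 0, …, m − 2 | I + 3 for even I, and I − 1 for odd I |

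**Lemma 7.2.** Each pair (x, y) lies in exactly one piece. For each level and type, the map I ↦ J is a bijection.

*Proof.* Call a level *near* if the blocks I ∋ x and J ∋ y at that level satisfy J − I ∈ {0, 1}. Level m − 1 is always near.

Let i ≤ m − 2, and take I and J at level i. Level i + 1 is near exactly when J ∈ 2⌊I/2⌋ + {0, 1, 2, 3}. These four distinct residues are I, I + 1, and the values for types 2 and 3. In particular, if level i is near, so is level i + 1.

So either level 0 is near, which gives type 0 or 1, or there is a unique highest level that is not near, which gives type 2 or 3. Types 0–2 are shifts. Type 3 maps the even blocks bijectively to the odd ones, and conversely. □

### 7.3 Parameters and Protocol

Put α = ε/(Δ ln 2), so that $p=2^{-\alpha}=e^{-\varepsilon/\Delta}$. Let N = 2ᵐ be the least power of two with αN ≥ λ. Then λ/2 < N < ℓ/4.

Put k = ⌊αN⌋, so λ ≤ k < 2λ. Apply Lemma 6.4 to $\theta=2^{k-\alpha N}\in(1/2,1]$, and define β by

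$$2^{-\beta N}=2^{-k}\hat\theta.\tag{1}$$

Since $1/4<\hat\theta\le\theta$, we have k ≤ αN ≤ βN < k + 2. Define

$$\varphi(x)=\lfloor kx/N\rfloor,\qquad r(x)=\beta x-\varphi(x).$$

Then φ(x + N) = φ(x) + k, and 0 ≤ r(x) < 3 for 0 ≤ x < N.

**Labels.** Let i* be the least nonnegative integer with $k2^{i^*}\ge N$; thus i* ≤ m. Let M be the least power of two above m. A random *label* j consists of g ∼ Geom_M(1/2), a uniform side bit, and a uniform type. Its level i and its offset c_j are

$$(i,c_j)=\begin{cases}(i^*-g,\ 0)&\text{on side 0},\\ (i^*+1+g,\ 2g+1)&\text{on side 1}.\end{cases}$$

A label is *valid* if its level and type appear in the table above. Each such combination has exactly one label. On both sides $-g=i-i^*-c_j$, so

$$\Pr[j]=C\,2^{\,i-i^*-c_j},\tag{2}$$

where C ≥ 1/16 does not depend on j.

**Subgroups.** Let $E_u\subseteq\mathbb Z_2^{2k}$ consist of the strings that vanish after position u. For a piece (I, J), let s be the first element of J. Let ω = 1 if J precedes I in {0, …, N − 1}, and ω = 0 otherwise. On this piece, Z = y − x + ωN.

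For every (x, y) in a piece with label j,

$$\varphi(x)\le\varphi(s)+k\omega-c_j,\qquad \varphi(s)\le\varphi(y).\tag{3}$$

The second inequality holds because s ≤ y. If c_j = 0, the first holds because x ≤ s + ωN. Otherwise i > i*, so the type is 2 or 3 and s + ωN − x > 2ⁱ. Then

$$\varphi(s+\omega N)-\varphi(x)\ge\lfloor k2^i/N\rfloor\ge2^{i-i^*}\ge2(i-i^*)-1=c_j.$$

> **Protocol 1.** Restart with fresh randomness whenever a filter fails.
>
> 1. Prepare a shared label j and an independent shared bit h with odds $\hat\theta$. Apply a flag filter that keeps the valid labels.
> 2. Alice draws x uniformly from {0, …, N − 1}. For each valid label, she draws a uniform element of the block J paired with her block. For each valid label, of level i, Bob draws a uniform element of [0, 2ⁱ). They look up the XOR of their entries at j and open it to Bob. Call it y.
> 3. For each valid label, Alice computes the piece whose first block contains x, and Bob computes the piece whose second block contains y. By Lemma 7.2, these are well defined and agree at the true label.
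> 4. Apply the following filters.
>    - (a) The subgroup filter with $G_j=E_{\varphi(s)+k\omega-c_j}$ and Alice's set $S=E_{\varphi(x)}$.
>    - (b) The subgroup filter with $G_j=E_{k-\varphi(s)}$ and Bob's set $S=E_{k-\varphi(y)}$.
>    - (c) Local filters with probability $2^{r(x)-3}$ for Alice and $2^{-r(y)}$ for Bob.
>    - (d) The flag filter on the index (j, h) that requires h = ω.
> 5. Alice fills a table over ℤ_ℓ with ωN − x for each label, and Bob fills one with y. They look up j and output the resulting shares.

### 7.4 Security

**Lemma 7.3.** Protocol 1 is a perfect sampler for $\mathrm{Geom}_N(2^{-\beta})$. Each trial succeeds with probability at least 2⁻¹¹.

*Proof.* After step 2, take the state a = (j_A, h_A, x) and b = (j_B, h_B, y). Given x and the shares, y is uniform on its block. This remains true given either party's table from that step. Hence, given the state, the law of Alice's table depends only on x, and the law of Bob's table is fixed. So steps 1–2 prepare this state in the sense of Section 6.2.

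Let j(x, y) be the label of the piece containing (x, y). The block of y has 2ⁱ elements, so by (2) the state has mass proportional to

$$2^{-c_j}\,\hat\theta^{\,h}\,\mathbf 1[j=j(x,y)].$$

By (3), both subgroup filters satisfy S ⊆ G_j. Filters (a)–(c) all pass with probability

$$2^{\varphi(x)-\varphi(s)-k\omega+c_j}\cdot2^{\varphi(s)-\varphi(y)}\cdot2^{r(x)-3-r(y)}=2^{\,c_j-k\omega-\beta(y-x)-3}.$$

By (1) and Lemma 6.2, the accepted state has mass proportional to

$$2^{-\beta Z}\,\mathbf 1[j_A\oplus j_B=j(x,y)]\;\mathbf 1[h_A\oplus h_B=\omega].$$

For each a and each z ∈ {0, …, N − 1}, exactly one b satisfies these constraints with Z = z. The same holds with a and b exchanged. Thus Z has law $\mathrm{Geom}_N(2^{-\beta})$ given a, and also given b. It is therefore independent of each party's data, and hence of each view.

For the success probability, we keep the constants: C ≥ 1/16 for the label, $1/(1+\hat\theta)\ge1/2$ for the coin, 1/8 for the filters, and 1/N for x. Summing over (x, y) gives at least

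$$2^{-i^*-8}\sum_{z<N}2^{-\beta z}.$$

If i* = 0, the sum is at least 1. Otherwise $k2^{i^*-1}<N$ and β < 2k/N, so βz < 2 for all $z\le2^{i^*-1}$. The sum is then at least $2^{i^*-3}$. □

*Proof of Theorem 7.1.* Run Protocol 1 twice and subtract the shares. This is a perfect sampler, with support in (−N, N).

Write $p'=2^{-\beta}\le p$. For z < N, the ratio (p′/p)ᶻ lies between $\hat\theta/\theta\ge1-2^{1-\lambda}$ and 1. So Geom_N(p′) is within $2^{1-\lambda}$ of Geom_N(p), which in turn is within $p^N\le2^{-\lambda}$ of Geom(p). Hence D is within 6·2⁻λ of DLap(p). Since 6(1 + e)2⁻λ ≤ δ, the claims about distance and privacy follow.

Summing a geometric series gives

$$D(z)\propto (p')^{|z|}\bigl(1-(p')^{2(N-|z|)}\bigr)\qquad(|z|<N).$$

The ratio of this mass to $p^{|z|}$ is nonincreasing in |z|. So |Z| is stochastically smaller under D than under DLap(p), which proves the error claim.

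A trial uses one geometric index, one coin from Lemma 6.4, and a constant number of lookups. Each table has O(m) entries of O(λ + log ℓ) bits. Since log λ = O(m), a trial costs O(log m) OTs and O(m(λ + log ℓ)) bits in expectation. The expected number of trials is constant, and m = O(log(λΔ/ε)). □

## 8 Lower Bounds

In this section δ is below a sufficiently small absolute constant, and all implied constants are absolute. Communication, string lengths and rounds are unrestricted.

**Theorem 8.1.** Let D be (ε, δ)-private for sensitivity 1, with ε ≤ 1. Suppose that $\Pr_D[|Z|\ge\ell/4]\le\delta$. Then every δ-sampler for D has 𝔼t = Ω(log log log(1/δ)).

Some condition on wrap-around is needed, because uniform noise on ℤ_ℓ costs no OT.

**Theorem 8.2.** Let σ ≥ 1 and $\ell\ge8\sigma\sqrt{\ln(1/\delta)}$. Every δ-sampler for the discrete Gaussian of scale σ has 𝔼t = Ω(log log(1/δ)).

The idea is that a party has only 2ᵗ candidates for W. We show that very different tail events need different candidates. Since the views are almost independent of the noise, ordinary views must already contain candidates for many of these events.

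### 8.1 Two Lemmas

Fix a δ-sampler for D, and a number R ≤ ℓ/4 with $\Pr_D[|Z|\ge R]\le\delta$.

**Lemma 8.3.** There are integer variables A = A(W, X) and B = B(W, Y) with |A| < 2R, |B| < R and Pr[A + B ≠ Z] ≤ 8δ.

*Proof.* For v ∈ ℤ_ℓ, let [v] be its representative in (−R, R) if one exists, and 0 otherwise. Given W, draw independent copies X′ and Y′ of X and Y. Put

$$A=[X+Y']-[X'+Y'],\qquad B=[X'+Y].$$

By Lemma 4.2, the four sums X + Y, X + Y′, X′ + Y and X′ + Y′ have the same law. Except with probability 8δ, all have representatives in (−R, R). In that case A + B − Z is a multiple of ℓ of absolute value below 4R, so it is zero. Finally, for each value of W, fix the choice of (X′, Y′) with the least failure probability. □

The variables A and B are independent given W. Put $\tilde Z=A+B$. For each view V, the law of $(V,\tilde Z)$ is within 9δ of the product of the law of V and D.

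**Lemma 8.4.** Let ψ₁, …, ψ_K : ℤ → [0, 1] satisfy $\mathbb E_D\psi_i\ge\sqrt\delta$. Let P_i be the law of the execution reweighted by $\psi_i(\tilde Z)$ and normalized. Suppose there are functions κ_A(W, A) and κ_B(W, B) such that

$$P_i[\kappa_A=i\ \text{ or }\ \kappa_B=i]\ge1/5\qquad(i=1,\dots,K).$$

Then $\mathbb Et\ge\frac1{20}\log(K/20)$.

*Proof.* Write μ_i = 𝔼_Dψ_i. For an event F determined by one view,

$$P_i[F]\le\frac{\mu_i\Pr[F]+9\delta}{\mu_i-9\delta}\le\Pr[F]+\frac1{100}.$$

Put t₀ = 20·𝔼t, so that Pr[t > t₀] ≤ 1/20. Let $F_i^A$ be the event that t ≤ t₀ and that some value of W possible given V_A makes κ_A = i. Define $F_i^B$ in the same way. Each of these events, and also {t > t₀}, is determined by one view. Therefore

$$\Pr[F_i^A]+\Pr[F_i^B]\ge\frac15-\frac1{20}-\frac3{100}>\frac1{10}.$$

By Lemma 4.2, at most $2^{t_0}$ of the events $F_i^A$ hold at once, and likewise for Bob. Summing over i gives $K/10\le2\cdot2^{t_0}$. □

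### 8.2 Proof of Theorem 8.1

Take R = ℓ/4. Put r_i = 10ⁱ for i = 1, …, K, where

$$K=\bigl\lfloor\log_{10}\bigl(\tfrac13\ln(1/\delta)\bigr)\bigr\rfloor.$$

Thus $e^{-r_i}\ge\delta^{1/3}$. Let s_i be the least integer with $\Pr_D[Z\ge s_i]\le e^{-r_i}$. Privacy gives

$$\Pr_D[Z\ge s_i]\ge e^{-1}\bigl(\Pr_D[Z\ge s_i-1]-\delta\bigr)\ge e^{-r_i-2}\ge\sqrt\delta.$$

Let ψ_i be the indicator of [s_i, ∞). Then P_i is conditioning on the event $\mathcal E_i=\{\tilde Z\ge s_i\}$, and

$$e^{-r_i-3}\le\Pr[\mathcal E_i]\le e^{1-r_i}.$$

We now measure how unusual each of A, B and W is. Let $T_w(a)=\Pr[A\ge a\mid W=w]$ and $U_A=-\ln T_W(A)$. Define U_B from B in the same way. Each of U_A and U_B exceeds u with probability at most e⁻ᵘ.

Call w *i-heavy* if $\Pr[\mathcal E_i\mid W=w]\ge e^{-r_i/2}$. By Markov's inequality, W is i-heavy with probability at most $e^{1-r_i/2}$. Let H be the largest r_i for which W is i-heavy, or 0 if there is none. Put Q = max(U_A, U_B, H).

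*On $\mathcal E_i$ we have Q > r_i/4.* Suppose that $\mathcal E_i$ holds and U_A, U_B ≤ r_i/4. Any values at least as large as the observed A and B also give $\mathcal E_i$. By conditional independence,

$$\Pr[\mathcal E_i\mid W]\ge e^{-U_A-U_B}\ge e^{-r_i/2}.$$

So W is i-heavy and H ≥ r_i.

*Under P_i we usually have Q ≤ 2r_i.* A union bound gives

$$\Pr[Q>2r_i]\le2e^{-2r_i}+\sum_{i'>i}e^{1-r_{i'}/2}\le3e^{-2r_i}.$$

Hence $P_i[Q>2r_i]\le3e^{3-r_i}<1/2$.

The intervals (r_i/4, 2r_i] are disjoint. Let κ_A be the index of the interval containing max(U_A, H), or 0 if there is none. Define κ_B from max(U_B, H). One of these two maxima equals Q, so the hypothesis of Lemma 8.4 holds. Since K = Θ(log log(1/δ)), the theorem follows. □

Theorem 8.2 is proved in Appendix A.

## 9 Cost Evaluation

At everyday parameters it is cheaper to apply our filters to the binary digits of the noise, using the decomposition of [6]. We take the setting of [13]: ε = 1, δ = 2⁻⁴⁰, Δ = 1 and 16-bit shares. Our figures are calculated, not measured.

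**Construction.** Prepare shared bits h₀, …, h₄ with odds 3/8, 1/7, 1/50, 1/50² and 1/50⁴, and a sign bit with odds 3/8. For odds 3/8, use a uniform two-bit index and subgroups of ℤ₄. Their orders are 1, 1 when the first bit is 0, and 2, 4 when it is 1. This filter passes with probability 11/16.

Append a ℤ_ℓ component to each table, so that the same lookups give shares of $Z_0=\sum_i2^ih_i$. A last lookup at the sign bit outputs −Z₀ for sign 0 and 1 + Z₀ for sign 1. The sampler is perfect by Lemmas 6.1–6.3.

**Privacy and error.** The support is {−31, …, 32}. Each step away from zero multiplies the mass by 3/8, 8/21 or 28/75, and all three lie in (1/e, 1). The two end points have mass at most (8/21)³¹ < 2⁻⁴⁰. So the noise is (1, 2⁻⁴⁰)-private. Its error is

$$\mathbb E|Z|=\frac6{11}+\frac14+\frac4{51}+\frac8{2501}+\frac{16}{6250001}<0.878.$$

**Cost.** The expected number of OTs is below 2·(64/11) + 4·4 + 2 < 30.

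Given a precomputed random OT, transferring u-bit strings costs 2u + 1 bits [1]. A trial for odds 1/q then costs 5⌈log q⌉ + 67 bits, a trial for odds 3/8 costs 223 bits, and the last lookup costs 66 bits. The expected total is below 1,691 bits.

| Method | L¹ error | Communication |
|---|---|---|
| Trusted curator, DLap(1/e) | 0.851 | – |
| [13], two lookups | 1.423 | 7.4 MB |
| [13], three lookups | 1.874 | 0.2 MB |
| This section | < 0.878 | < 212 bytes in expectation |

The figures from [13] are measurements of a full implementation. Ours excludes the cost of generating the random OTs.

## 10 Conclusion

For fixed ε ≤ 1 and sensitivity, one secure sample of private noise costs Θ(log log log(1/δ)) expected string OTs in the semi-honest, information-theoretic model. This cost is attained with the accuracy of the discrete Laplace mechanism, so small tables need not raise the error. For perfect samplers, the saving requires OT in both directions.

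Our bounds do not address malicious parties or the amortized cost of many samples. The optimal dependence on Δ/ε also remains open when that ratio is very large.

## A Proof of Theorem 8.2

Put Λ = ln(1/δ) and R = 2σ√Λ. The tail bound in Section 3 shows that Lemma 8.3 applies. Let

$$d=\lceil8\sigma\rceil\le9\sigma,\qquad K=\lfloor\sqrt\Lambda/324\rfloor,\qquad \tau_i=id/\sigma^2\quad(1\le i\le K).$$

Define $\psi_i(z)=e^{\tau_i(z-3R)}$ for |z| < 3R, and ψ_i(z) = 0 otherwise. Since 6Rτ_i ≤ Λ/3, we have $\psi_i\ge\delta^{1/3}$ on (−3R, 3R). Hence $\mathbb E_D\psi_i\ge\sqrt\delta$.

Reweighting D by $e^{\tau_iz}$ shifts it by the integer id ≤ R. Restricting the shifted law to (−3R, 3R) removes mass at most δ. So under P_i, the law of $\tilde Z$ is within O(√δ) of this shift of D. Therefore

$$P_i\bigl[\,|\tilde Z-id|\ge d/2\,\bigr]\le2e^{-8}+O(\sqrt\delta)\le1/200.\tag{4}$$

We always have $|\tilde Z|<3R$, so the density of P_i is proportional to $e^{\tau_iA}e^{\tau_iB}$. Thus A and B remain independent given W under P_i. Let a_i(W) and b_i(W) be their least conditional medians under P_i. Both are nondecreasing in i, because increasing the tilt makes a distribution stochastically larger.

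Call i *active* for W if a_i(W) + b_i(W) > (i − ½)d. If i is inactive, then $\tilde Z\le(i-\frac12)d$ with conditional P_i-probability at least 1/4. By (4), i is inactive with P_i-probability at most 4/200.

Let κ_A be the largest active index i with a_i(W) ≤ A, or 0 if there is none. Define κ_B in the same way. With P_i-probability at least 1/4 − 4/200 − 1/200 > 1/5, all of the following hold:

$$A\ge a_i(W),\qquad B\ge b_i(W),\qquad i\text{ is active},\qquad \tilde Z<(i+\tfrac12)d.$$

On this event, i′ = min(κ_A, κ_B) is active and i′ ≥ i. By monotonicity of the medians,

$$\tilde Z\ge a_{i'}(W)+b_{i'}(W)>(i'-\tfrac12)d.$$

This forces i′ = i. Lemma 8.4 now applies with $K=\Theta(\sqrt{\log(1/\delta)})$ and gives the theorem. □
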